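# Algorithmic Independence of Conditionals Orients Parametric Causes with Informative Effects, Except on Reversible Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic Independence of Conditionals (IC) is meant to choose between Markov equivalent causal structures. We determine when it can fail to do so for a parametric cause. The distribution of the cause and the mechanism are drawn independently from arbitrary priors, and IC is read asymptotically: the information shared by the conditionals stays bounded as their precision grows. We assume positive densities, a regular finite-dimensional family for the cause, and nonsingular Fisher information about its parameter in the effect. No functional form is imposed on the mechanism or on the backward model.

We prove that the backward factorization almost surely violates IC, unless the cause lies in an exponential family on which its prior has an absolutely continuous part (atoms count as dimension zero). This family must also have a property that we call reversibility. Conversely, every reversible family is ambiguous for suitable priors. In dimension one the reversible families are exactly the normal, Poisson, gamma, binomial and negative binomial families. On a finite sample space they are exactly those whose statistic consists of independent multinomial counts. When our assumptions hold edge by edge and these exceptions are excluded, IC identifies a whole causal graph without faithfulness.

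**Keywords:** causality, independence of conditionals, identifiability, Kolmogorov complexity, exponential families

## 1. Introduction

The IC condition rejects a causal structure when its Conditional Probability Distributions (CPDs) share algorithmic information (Janzing and Schölkopf, 2010; Lemeire and Janzing, 2013). Lemeire (2016) studied the conditional independencies that IC tolerates. His guiding idea is that a constraint on each separate CPD is acceptable, even when it has Lebesgue measure zero, whereas a constraint tying different CPDs together is not. He concludes by pointing to the larger promise of IC, which is to decide within a Markov equivalence class.

We apply his idea to all constraints, not only to conditional independencies. If nature chooses each CPD independently, by any law, when can the wrong factorization also look independently chosen?

The answers known to us concern particular models. Violations of IC were established for second order exponential models (Janzing et al., 2009) and for additive noise (Janzing and Steudel, 2010). Zhang et al. (2015) examine in examples whether marginal and conditional can vary freely in both directions. The identifiability theorems of Shimizu et al. (2006) and Hoyer et al. (2008) exclude backward models of a prescribed form. Geiger and Heckerman (1997, 2002) fix the multinomial or Gaussian model and characterize the priors whose parameters are exactly independent in every direction.

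For general models, Dhir et al. (2024) show that two Bayesian causal models differ unless the priors factorize both ways. Models that differ can still overlap, so this leaves a probability of error even with unlimited data. Guo et al. (2023) obtain identifiability from many independent draws of the CPDs.

We obtain almost sure identification from a single draw, against all backward product priors. For positive densities and a regular parametric cause about which the effect is informative, the only exceptions are certain exponential families. The linear Gaussian model and the unrestricted probability table are instances of this one obstruction. As an example, a Student variable with an atomless prior on its location is recognized as the cause under any positive mechanism that depends on it.

Section 2 gives the definitions and Section 3 describes the exceptions. Section 4 shows that, under our assumptions, there are no others. Section 5 classifies them in two cases, and Section 6 treats networks. We end with the consequence for learning from data. The proofs are in the appendix.

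## 2. Definitions

Each variable takes values in a standard Borel space with a fixed reference measure, which we may take to be a probability measure. Densities that agree almost everywhere are identified.

**Assumption 1 (Positivity)** *All joint distributions have strictly positive densities with respect to the product of the reference measures.*

For two variables we write
$$P(x,y)=p(x)A(y|x)=q(y)B(x|y).$$
Kernels act on the right, so $q=pA$ and $p=qB$. The density $P$ is itself random, and its law is called the prior. Unless stated otherwise, "almost surely" refers to the prior.

Lemeire (2016) takes parameters with finite descriptions and leaves the tolerated amount of shared information unspecified. We allow arbitrary CPDs and let the precision grow, which removes the need for a threshold. Encode each CPD as an infinite binary sequence by a fixed Borel injection. Let $KM=-\log M$, where $M$ is Solomonoff's universal semimeasure on sequences (Li and Vitányi, 2008). It is taken relative to an oracle for the joint law of the codes. No oracle is needed if that law is computable.

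**Definition 1 (Independence of Conditionals)** *Let $\lambda_j^r$ be the first $r$ bits of the code of the $j$th CPD of a factorization. The factorization satisfies IC if*
$$\Delta_r=\sum_{j=1}^n KM(\lambda_j^r)-KM(\lambda_1^r,\ldots,\lambda_n^r)$$
*is bounded above in $r$. In the last term the strings are interleaved.*

The next notion plays the role that product constraints play in Lemeire (2016).

**Definition 2 (Loose independence)** *Random elements are loosely independent if their joint law is absolutely continuous with respect to some product of probability measures. For two elements we write $\xi\bowtie\zeta$.*

**Proposition 3** *Let $\mathcal E$ be an event of positive probability. A factorization satisfies IC almost surely on $\mathcal E$ if and only if its CPDs are loosely independent given $\mathcal E$. Almost surely, $\Delta_r\to\infty$ whenever IC fails.*

This is a standard consequence of universality. It shows that the choice of encoding is immaterial, and that independently drawn CPDs satisfy IC almost surely.

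**Definition 4 (Regular family, informative effect)** *A family of positive densities $p_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$ and $d\ge1$, is regular if $\theta\mapsto p_\theta$ is injective and differentiable as a map into $L^1$, with derivative $\dot p_\theta(e)=s_ep_\theta$ and scores $s_e\in L^2(p_\theta)$. Under $P(x,y)=p_\theta(x)A(y|x)$, the variable $Y$ is informative if $E[s_e(X)\mid Y]$ is not the zero function for any $e\neq0$.*

Equivalently, $t\mapsto p_tA$ has an injective derivative at $\theta$. In statistical terms, the Fisher information in $Y$ is nonsingular when $A$ is known.

## 3. Reversible exponential families

Let $X\sim N(\theta,1)$ and $Y=X+c+N$ with standard normal noise $N$. Then
$$Y\sim N(\theta+c,\,2),\qquad X\mid Y=y\ \sim\ N\big((y+\theta-c)/2,\ 1/2\big).$$
If $\theta$ and $c$ are independent and have densities, then $\theta+c$ and $\theta-c$ have a joint density. So IC holds in both directions. This example depends on a property of the prior and a property of the family, which we now define.

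An exponential family $F$ of dimension $k\ge0$ consists of the densities
$$f_\eta(x)=f_0(x)\exp\big(\eta\cdot S(x)-\kappa(\eta)\big),\qquad \eta\in H .$$
Here $1,S_1,\ldots,S_k$ are linearly independent, and $H\ni0$ is the interior of the natural parameter space. Any member can serve as $f_0$. For $k=0$ the family is a single density, and Lebesgue measure means the point mass.

**Definition 5 (Component)** *A law on densities has a component in $F$ if there is a Borel set $C\subset F$ of positive probability on which the law is absolutely continuous with respect to Lebesgue measure in $\eta$. We call $C$ a component.*

**Definition 6 (Reversible family)** *$F$ is reversible if there is an exchangeable pair $(X,X')$ with positive joint density and marginal $f_0\in F$ such that $\operatorname{Cov}(S(X'),S(X))$ is positive definite and*
$$E\big[e^{\eta\cdot S(X')}\mid X\big]=e^{\varphi(\eta)\cdot S(X)+\psi(\eta)}\qquad(\eta\in H)\tag{1}$$
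*for some functions $\varphi$ and $\psi$. The pair is called a witness.*

Families of dimension zero are reversible. They are also ambiguous, since fixed CPDs satisfy IC in both directions. The same ambiguity occurs in every dimension.

**Proposition 7** *Let the cause range over a reversible family of dimension $k\geq1$, with an absolutely continuous prior on $\eta$. There is an independent prior on mechanisms such that, with positive probability, $Y$ is informative and both directions satisfy IC.*

## 4. When IC holds in both directions

Our main result is the converse of Proposition 7. It rests on two lemmas. The first transfers loose independence from a parameter to an exchangeable copy of it.

**Lemma 8** *Let $(p_\theta)$ be regular, and let $(\theta_1,Z_1)$ and $(\theta_2,Z_2)$ be exchangeable, with $\theta_1\bowtie Z_1$. Let $\Psi(z,t)\in L^1$ be Borel in $z$ and continuous in $t\in\Theta$. Suppose that almost surely*
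$$p_{\theta_2}=\Psi(Z_1,\theta_1)\quad\text{and}\quad\liminf_{t\to\theta_1}\frac{\|\Psi(Z_1,t)-\Psi(Z_1,\theta_1)\|_1}{|t-\theta_1|}>0 .\tag{2}$$
*Then $\theta_2\bowtie Z_1$.*

The second lemma produces both the linear structure and the Lebesgue measure. It is modelled on the Mackey–Weil theorem, by which a standard Borel group with a quasi-invariant measure is locally compact (Mackey, 1957).

**Lemma 9** *Let $a,b,c$ be random elements of a real Polish topological vector space. Suppose that $a+b=c$ and that any two of them are loosely independent. Then some finite-dimensional affine subspace contains a Borel set of positive probability on which the law of $b$ is absolutely continuous with respect to Lebesgue measure on that subspace.*

After taking logarithms, Bayes' rule gives a relation $a+b=c$ with $b=\log p$. Two applications of Lemma 8 supply the loose independencies that are missing. This leads to the main theorem.

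**Theorem 10** *Let Assumption 1 hold, and let $p=p_\theta$ belong to a regular family. Let $\theta$ and $A$ be drawn independently from arbitrary priors, or more generally let $\theta\bowtie A$. Then the prior of $p$ has at most countably many components $C_i\subset F_i$, with every $F_i$ reversible, for which the following holds almost surely.*

*If $Y$ is informative and $Y\to X$ satisfies IC, then $p\in C_i$ for some $i$. Moreover, two copies of $X$ that are conditionally independent given $Y$ under $P$ form a witness for $F_i$.*

So if the prior of the cause has no component in a reversible family, IC almost surely orients every informative mechanism correctly. If it has one, the mechanism must still satisfy Eq. 1.

None of the three restrictions can simply be dropped.

*Positivity.* If $Y=X$ is binary, both mechanisms are fixed and IC holds both ways for every prior.

*Informativeness.* Let $X=(X_1,X_2)$, where $(X_1,Y)$ has a fixed law and $X_2$ is an independent Cauchy variable with an atomless prior on its location. Then $A$ and $q$ are fixed, so IC holds both ways.

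*Finite dimension.* On $[0,1]^2$ let $P\propto\exp(xy+U(x)+V(y))$, with independent Brownian motions $U$ and $V$. The mechanism $A$ carries the same information as $V$. Given $V$, the function $\log p-\log p(0)$ is $U$ plus a smooth function vanishing at $0$. By the Cameron–Martin theorem, the law of $(p,A)$ is equivalent to a product. By symmetry, so is that of $(q,B)$. Yet the prior of $p$ gives probability zero to every exponential family.

## 5. The list of exceptions

**Theorem 11** *Let $F$ be an exponential family of dimension $k\ge1$ with statistic $S$.*

1. *If $F$ is reversible, every moment of $S$ is a polynomial in the mean of $S$.*
2. *If $k=1$, then $F$ is reversible if and only if an affine image of $S$ is normal (fixed variance), Poisson, gamma (fixed shape), binomial or negative binomial (fixed size).*
3. *If $S$ takes finitely many values, then $F$ is reversible if and only if an injective affine image of $S$ is a tuple of independent multinomial count vectors.*

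For some causes informativeness is automatic, and only positivity and dependence are required of the mechanism.

**Corollary 12** *Under Assumption 1, let $p$ and $A$ be drawn independently, with $X$ and $Y$ almost surely dependent. In each of the following cases, almost surely $X\to Y$ satisfies IC and $Y\to X$ violates it.*

1. *$X=\theta+N$, where $N$ has a fixed Student or logistic law and the prior of $\theta$ has no atoms.*
2. *$X$ is binary, and the prior of $P(X=1)$ has no atoms and is singular to Lebesgue measure.*

## 6. Bayesian networks

For a node $X_i$ of a Directed Acyclic Graph (DAG) and a value $u$ of its parents, we call $P(X_i\mid u)$ a row of its CPD.

**Theorem 13** *Let the CPDs of a DAG $G$ be drawn independently, subject to Assumption 1. Suppose that:*

1. *For each node $X_i$ with a child, the rows belong to a fixed regular family. For almost every $u$, the prior of $P(X_i\mid u)$ has no component in a reversible family.*
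2. *Almost surely, for each edge $X_i\to X_j$, the kernel from $X_i$ to $X_j$ is informative about the row of $X_i$ for a set of positive measure of values of the remaining parents of $X_i$ and $X_j$.*

*Then almost surely $G$ satisfies IC, and every DAG that factorizes $P$ and satisfies IC contains $G$. In particular, $G$ is the only edge-minimal such DAG.*

The rows of one CPD may be tied together in any way, and faithfulness is not required. For example, take $X_i=g_i(\text{parents})+\theta_i+N_i$ with Student noise and independent atomless intercepts, where each fixed function $g_i$ depends on all its arguments. The proof of Corollary 12 verifies both conditions, even if directed paths cancel exactly.

## 7. Practical application

Although $KM$ is uncomputable, these results have a consequence that does not mention it.

**Corollary 14** *Suppose that $Y\to X$ violates IC almost surely under the true prior, as in Corollary 12. Take any rival prior under which $q$ and $B$ are independent. On an i.i.d. sample from $P$, the Bayes factor of the true prior against the rival tends to infinity almost surely.*

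The rival may be nonparametric, and it may be designed with full knowledge of the true prior. The overlap between causal models discussed by Dhir et al. (2024) therefore vanishes in the limit. We do not obtain a rate.

## 8. Conclusions

For a regular parametric cause with a positive and informative mechanism, IC finds the causal direction outside the reversible exponential families. The exception also needs an atom or a density in the prior of the cause, along such a family.

Three questions remain open here. We have not listed the reversible families with $k\ge2$ and infinite range. We have not treated effects that reveal only part of the parameter. Finally, our asymptotic form of IC does not measure the finite amount of shared information when the parameters have finite descriptions.

## Appendix A. Proofs

All random elements take values in standard Borel spaces. We use these elementary facts.

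- $\xi\bowtie\zeta$ holds if and only if the conditional law of $\xi$ given $\zeta$ is almost surely absolutely continuous with respect to one fixed probability measure. That measure can be taken to be the law of $\xi$.
- Loose independence survives Borel functions of the separate elements, and absolutely continuous changes of the probability.
- If $\xi\bowtie\zeta$, this remains true given almost any value of a function of $\zeta$. The conditional law of $\xi$ is then absolutely continuous with respect to its original law.
- If $\mu'\ll\mu$, a component of $\mu'$, intersected with $\{d\mu'/d\mu>0\}$, is a component of $\mu$.

We also use two classical theorems.

*Differentiation of measures* (Mattila, 1995, Chapter 2). For Radon measures $\mu,\nu$ on $\mathbb R^d$, write $\mu(x,r)$ for the mass of the closed ball with centre $x$ and radius $r$. As $r\to0$, the ratio $\mu(x,r)/\nu(x,r)$ has a finite limit for $\nu$-almost every $x$. The limit is zero almost everywhere for the part of $\nu$ that is singular to $\mu$.

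*Structure theorem* (Rudin, 1962, Theorem 2.4.1). A locally compact abelian group has an open subgroup isomorphic to the product of some $\mathbb R^k$ and a compact group.

**Proof of Proposition 3.** Let $Q$ be a law on sequences that is computable from the oracle. Universality bounds $M/Q$ from below by a positive constant. Under $Q$, the ratio $M/Q$ along prefixes is a nonnegative supermartingale, so it is almost surely bounded. Hence $KM=-\log Q+O(1)$ along almost every sequence.

Apply this to the joint law $Q$ of the codes and to its marginals $Q_j$:
$$\Delta_r=\log\frac{Q(\lambda_1^r,\ldots,\lambda_n^r)}{\prod_jQ_j(\lambda_j^r)}+O(1).$$
By the martingale theorem for likelihood ratios, the ratio has a finite limit on the part of $Q$ that is absolutely continuous with respect to $\prod_j Q_j$. It tends to infinity on the singular part. Finally, a law dominated by some product is dominated by the product of its own marginals. For the law given $\mathcal E$, that product is dominated by $\prod_jQ_j$. ∎

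**Proof of Proposition 7.** For almost every $x$, the left side of Eq. 1 is a Laplace transform that is finite on $H$. Evaluating it at $k+1$ points with affinely independent values of $S$ shows that $\varphi$ and $\psi$ are analytic. They vanish at $0$. Differentiation gives
$$\operatorname{Cov}(S(X'),S(X))=\varphi'(0)^{T}\operatorname{Cov}(S(X)).$$
So $\varphi'$ is invertible at $0$, and hence almost everywhere on $H$.

Let $\Gamma(x,y)$ be the density of the witness. Draw $b$ independently of $\eta$, with a positive density on $H$, and put $A(y|x)\propto\Gamma(x,y)e^{b\cdot S(y)}$. By Eq. 1,
$$P(x,y)\propto\Gamma(x,y)\,e^{a\cdot S(x)+b\cdot S(y)},\qquad a=\eta-\varphi(b).$$
The event $a\in H$ has positive probability. On it, $B$ depends only on $a$, and $q$ has natural parameter $b+\varphi(a)$.

The maps $(\eta,b)\mapsto(a,b)\mapsto(a,b+\varphi(a))$ preserve Lebesgue measure, so $q\bowtie B$ on this event. Almost surely on it, $b+\varphi(a)\in H$, because the boundary of a convex set is null. The derivative of this parameter with respect to $\eta$ is $\varphi'(a)$, which is almost surely invertible. So $Y$ is informative. ∎

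**Proof of Lemma 8.** Let $\mu$ be the common law of $\theta_1$ and $\theta_2$. Up to a null set, the probability space is covered by countably many events $\mathcal E$, each with a constant $L>1$ such that on $\mathcal E$:

- $\theta_1$ lies in a fixed set of diameter at most $1/L$;
- the conditional density of $\theta_1$ given $Z_1$, with respect to $\mu$, is at most $L$ at $\theta_1$;
- $\|\Psi(Z_1,t)-\Psi(Z_1,\theta_1)\|_1\ge|t-\theta_1|/L$ for all $t\in\Theta$ within $1/L$ of $\theta_1$;
- $\|p_t-p_{\theta_2}\|_1\le L|t-\theta_2|$ for all $t\in\Theta$.

Two outcomes in $\mathcal E$ with the same $Z_1$ therefore satisfy $|\theta_1-\theta_1'|\le L^2|\theta_2-\theta_2'|$. Put $\nu_z=\Pr(\mathcal E,\ \theta_2\in\cdot\mid Z_1=z)$. Almost surely on $\mathcal E$, for all $r$,
$$\nu_{Z_1}(\theta_2,r)\le L\,\mu(\theta_1,L^2r).$$
Differentiating $\mu$ with respect to $\nu_z$ gives, almost surely on $\mathcal E$,
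$$\mu(\theta_2,r)=O\big(\mu(\theta_1,L^2r)\big)\qquad(r\to0).\tag{3}$$
So Eq. 3 holds almost surely with a random $L$. By exchangeability, it also holds with the indices swapped.

Suppose that $\theta_2\bowtie Z_1$ fails. Then for some $\mathcal E$, with positive probability, $\nu_{Z_1}$ has a part singular to $\mu$. On that part Eq. 3 holds with $o$ in place of $O$. Combining this with the swapped estimate gives, with positive probability,
$$\mu(\theta_2,r)=o\big(\mu(\theta_2,L'r)\big)\quad\text{for some }L'>1.$$
By iteration, $\mu(\theta_2,r)$ then decays faster than every power of $r$. But differentiating Lebesgue measure with respect to $\mu$ shows that $r^d/\mu(\theta_2,r)$ almost surely has a finite limit. This is a contradiction. ∎

**Proof of Lemma 9.** The proof combines the covering argument of Ruzsa (1999) with a change of topology familiar from closed approximate subgroups (Machado, 2020).

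(1) *Almost invariance.* Write $\tau_t$ for translation by $t$, and measure distances between laws by $\sup_C|\mu(C)-\nu(C)|$. Let $\alpha_b$ be the law of $a$ given $b$, so that $\tau_b\alpha_b$ is the law of $c$ given $b$. Both have densities with respect to fixed measures. Hence $b\mapsto(\alpha_b,\tau_b\alpha_b)$ is a measurable map into a separable metric space. So there is a compact set $D$ with $\Pr(b\in D)>0$ on which each coordinate varies by at most $1/24$.

Condition on $b\in D$, and let $\alpha,\beta,\gamma$ be the resulting laws of $a,b,c$. The law $\alpha$ is within $1/24$ of every $\alpha_b$ with $b\in D$. Thus $\tau_b\alpha$ and $\tau_{b'}\alpha$ are within $1/8$ for $b,b'\in D$. Put
$$\Lambda=D-D,\qquad\Lambda_2=\Lambda+\Lambda,\qquad\Lambda_4=\Lambda_2+\Lambda_2 .$$
For $t\in\Lambda_4$, the laws $\tau_t\alpha$ and $\alpha$ are within $1/2$. Their minimum therefore has a density $m_t\le1$ with respect to $\alpha$, and $\int m_t\,d\alpha\ge1/2$.

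(2) *A packing bound.* Let $h$ be the density of $(a,c)$ with respect to $\alpha\times\gamma$, and choose $L$ with $\Pr(h(a,c)>L)\le1/4$. Let $\rho$ be the image of $\alpha\times\gamma$ under $(a,c)\mapsto c-a$. For $t\in\Lambda_4$ and any Borel set $D'$ with $\beta(D')=1$,
$$\begin{aligned}\rho(D'+t)&=(\tau_t\alpha\times\gamma)\{c-a\in D'\}\\&\ge\iint m_t(a)\,1_{\{c-a\in D'\}}\,\frac hL\,1_{\{h\le L\}}\,d\alpha\,d\gamma\ \ge\ \frac1{4L}.\end{aligned}\tag{4}$$

(3) *A subspace.* By Eq. 4, a maximal family of disjoint sets $D+t_i$ with $t_i\in\Lambda_4$ is finite. Maximality gives $\Lambda_4\subset\bigcup_i(t_i+\Lambda)$. Those sets $t_i+\Lambda$ that contain $0$ lie in $\Lambda_2$. The others are compact and miss some neighbourhood $N$ of $0$. Hence
$$(\Lambda_2+\Lambda_2)\cap N\subset\Lambda_2.$$
It follows that the sets $\Lambda_2\cap N'$, for neighbourhoods $N'$ of $0$, form a base at $0$ of a finer group topology. The same inclusion shows that the two topologies agree on $\Lambda_2$. So $\Lambda_2$ is a compact neighbourhood of $0$ in the finer one.

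A Hausdorff topological vector space has no nontrivial compact subgroup, and a continuous homomorphism from $\mathbb R^k$ into it is linear. The structure theorem therefore yields a finite-dimensional subspace $W$ that is open in the finer topology and carries its usual topology. Consequently $\Lambda_2$ contains a neighbourhood of $0$ in $W$, and sufficiently close points of $D$ differ by an element of $W$. By compactness, finitely many cosets of $W$ cover $D$.

(4) *Absolute continuity.* Suppose that $\beta$ is singular to Lebesgue measure on each of these cosets. Choose $D'\subset D$ of full $\beta$-measure that is Lebesgue null in each. By Fubini's theorem, $\int_{W\cap\Lambda_2}\rho(D'+t)\,dt=0$. This contradicts Eq. 4. ∎

**Proof of Theorem 10.** Condition on the event that $Y$ is informative and $Y\to X$ satisfies IC. If this event is null, there is nothing to prove. By Proposition 3 we now have
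$$p\bowtie A,\qquad q\bowtie B,\qquad Y\text{ almost surely informative}.\tag{5}$$
These properties survive absolutely continuous changes of the prior. Steps 1–4 show that under any prior satisfying Eq. 5, the law of $p$ has a component.

(1) *Fixing the odds ratio.* The function
$$\Omega(x,x',y,y')=\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}$$
is determined by $A$, and also by $B$. Conditioning on almost any value of $\Omega$ thus preserves Eq. 5 and replaces the law of $p$ by an absolutely continuous one. So we may assume that $\Omega$ is fixed. Then, for a fixed density $P^\circ$,
$$P(x,y)=P^\circ(x,y)\,e^{u(x)+v(y)}.\tag{6}$$
Up to additive constants, $u$ is a function of $B$ and $v$ is a function of $A$.

Moreover, $P$ is now determined by $(p,q)$, as in matrix scaling (Sinkhorn, 1967). Indeed, if $P'=Pe^{a(x)+b(y)}$ has the same marginals as $P$, then
$$\iint(P'-P)\big(\tanh a(x)+\tanh b(y)\big)=0.$$
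The integrand is positive wherever $P'\ne P$, so $P'=P$. Injective Borel maps have Borel inverses, so $P$ is a Borel function of $(p,q)$.

(2) *Obtaining $p\bowtie B$.* Let $g(e)=\dot p_\theta(e)A$ and $t_e=E[s_e\mid Y]$. Then $g(e)B=p\,E[t_e\mid X]$. This is nonzero for $e\neq0$, because
$$E\big[s_e\,E[t_e\mid X]\big]=E[t_e^2]>0.$$
By separability we can condition on an event of positive probability on which, for some fixed $\epsilon>0$, we have $\|g(e)B\|_1>\epsilon$ for all unit vectors $e$, and $g$ varies by less than $\epsilon$ in operator norm.

Draw $P_1,P_2$ from this prior, conditionally independent given a common $q$. Given $P_1$, the law of $B_2$ is absolutely continuous with respect to that of $B$. So $\theta_1,A_1,B_2$ are loosely independent. Put
$$Z_1=(A_1,B_2),\qquad Z_2=(A_2,B_1),\qquad\Psi(Z_1,t)=p_tA_1B_2.$$
Then $\Psi(Z_1,\theta_1)=qB_2=p_{\theta_2}$. The derivative in $t$ at $\theta_1$ is injective, since for unit $e$
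$$\|g_1(e)B_2\|_1\ge\|g_2(e)B_2\|_1-\|g_1(e)-g_2(e)\|_1>0.$$
Lemma 8 gives $\theta_2\bowtie(A_1,B_2)$. In particular, $p\bowtie B$.

(3) *Obtaining $A\bowtie B$.* Now draw $P_1,P_2$ conditionally independent given a common $B$. Then $P_1\bowtie q_2$, so $\theta_1,A_1,q_2$ are loosely independent. Put
$$Z_1=(A_1,q_2),\qquad Z_2=(A_2,q_1),\qquad\Psi(Z_1,t)=q_2B^t,$$
where $B^t(x|y)\propto p_t(x)A_1(y|x)$. Then $\Psi(Z_1,\theta_1)=p_{\theta_2}$. Continuity in $t$ follows by dominated convergence along subsequences.

To check Eq. 2, let $t_n\to\theta_1$ and put $\epsilon_n=|t_n-\theta_1|$. Write $p_{t_n}/p_{\theta_1}=1+\epsilon_ns_n$. Along a subsequence, $s_n$ converges in $L^1(p_{\theta_1})$ to a score $s$ in some unit direction. This score has mean zero and is nonzero, so it is not constant. Along a further subsequence, $s_n\to s$ in $L^1(B(\cdot|y))$ for almost every $y$.

Write $E_y$ and $\operatorname{Cov}_y$ for moments under $B(\cdot|y)$. Testing against $\tanh s_n$ gives
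$$\frac{\|\Psi(Z_1,t_n)-\Psi(Z_1,\theta_1)\|_1}{\epsilon_n}\ \ge\ \int q_2(y)\,\frac{\operatorname{Cov}_y(\tanh s_n,\,s_n)}{E_y[1+\epsilon_ns_n]}\,dy .$$
The integrands are nonnegative because $\tanh$ is increasing. By Fatou's lemma, the lower limit is at least $\int q_2(y)\operatorname{Cov}_y(\tanh s,s)\,dy$. This is positive, since $B>0$ and $s$ is not constant. So Eq. 2 holds.

Lemma 8 gives $\theta_2\bowtie(A_1,q_2)$. Condition on a typical value of $q_2$. By Step 1, $B$ is then a function of $\theta_2$, so $B\bowtie A_1$. Since $P_1\bowtie q_2$, the conditional law of $P_1$ is absolutely continuous with respect to the current prior. We adopt it as the prior. Any two of $p,A,B$ are now loosely independent.

(4) *Finding the components.* By Eq. 6,
$$-u+\log p=w,\qquad w(x)=\log\int P^\circ(x,y)e^{v(y)}\,dy .$$
Read this in the space of measurable functions of $x$ modulo constants, with the topology of convergence in measure. This is a Polish topological vector space. The three terms are functions of $B$, $p$ and $A$ respectively.

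By Lemma 9, the law of $\log p$ has an absolutely continuous part on a finite-dimensional affine subspace. The normalizable elements of that subspace form a convex set of positive Lebesgue measure. Its boundary is null and its interior is an exponential family. So the law of $p$ has a component.

Return to the prior of Eq. 5, and choose countably many components whose union has maximal probability. If the complement had positive probability, conditioning on it would preserve Eq. 5 and produce another component. So the union has probability one. For the rest of the proof, condition on one component $C\subset F$. If $F$ has dimension $k=0$ we are done, so let $k\geq1$.

(5) *Proof of Eq. 1.* Let $\bar F$ be the set of positive densities $f$ with $\log(f/f_0)\in\operatorname{span}(1,S)$. Draw $P_1,P_2$ conditionally independent given $q$. As in Step 2, $p_1\bowtie(A_1,B_2)$ and $p_1A_1B_2=p_2$. Hence, almost surely, $f_\eta A_1B_2\in\bar F$ for a set of $\eta$ of positive Lebesgue measure.

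This extends to all $\eta\in H$. For almost every $x$, the function $\ell_\eta(x)=\log[(f_\eta A_1B_2)(x)/f_0(x)]$ is analytic on $H$, being the logarithm of a Laplace transform minus $\kappa(\eta)$. Membership in $\bar F$ means that
$$\det\big[\,1,\ S(x_i),\ \ell_\eta(x_i)\,\big]_{i=1}^{k+2}=0$$
for almost all $(x_1,\ldots,x_{k+2})$. By Fubini's theorem, for almost every tuple this analytic function of $\eta$ vanishes on a set of positive measure. So it vanishes on $H$.

Almost surely, $P_1$ lies in the $L^1$-support of the law of $P_2$ given $P_1$. So there are densities $P^{(n)}\to P_1$, all with marginal $q$, such that $f_\eta A_1B^{(n)}\in\bar F$ for all $\eta\in H$. The distance $\|B^{(n)}(\cdot|y)-B_1(\cdot|y)\|_1$ tends to zero in measure, so $f_\eta A_1B^{(n)}\to f_\eta A_1B_1$ in $L^1$. The limit is positive, and finite-dimensional spaces are closed under convergence in measure. Therefore, almost surely, $f_\eta AB\in\bar F$ for all $\eta\in H$.

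Take $p$ as the base point $f_0$, and let $X,X'$ be conditionally independent copies given $Y$. They are exchangeable with positive joint density, and
$$(f_\eta AB)(x)/p(x)=E\big[e^{\eta\cdot S(X')-\kappa(\eta)}\mid X=x\big].$$
This proves Eq. 1.

(6) *The covariance.* On $C$, the parameter $\theta$ is a Borel function of $\eta$. By Lusin's theorem, almost every $\eta$ is a Lebesgue density point of a compact set on which this function is continuous. For a unit vector $e$, choose $\eta_n\to\eta$ in that set with $(\eta_n-\eta)/|\eta_n-\eta|\to e$. Expanding $f_{\eta_n}-f_\eta$ in both parameterizations gives, in $L^1$,
$$|\eta_n-\eta|\,\big(e\cdot(S-ES)\,p+o(1)\big)=\dot p_\theta(\theta_n-\theta)+o(|\theta_n-\theta|).$$
Since $\dot p_\theta$ is injective, $|\theta_n-\theta|=O(|\eta_n-\eta|)$. It follows that $e\cdot(S-ES)$ is a nonzero score of the regular family. As $Y$ is informative,
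$$\operatorname{Cov}\big(e\cdot S(X'),\,e\cdot S(X)\big)=\operatorname{Var}E[e\cdot S\mid Y]>0.$$
So $(X,X')$ is a witness. ∎

**Proof of Theorem 11.** We first prove necessity. Take a witness, and centre $S$ under $f_0$.

(1) The operator $Rg(X)=E[g(X')\mid X]$ is self-adjoint on $L^2(f_0)$. Differentiating Eq. 1 at $0$ shows that $R$ preserves the polynomials in $S$ of degree at most $n$, for every $n$. It also gives $RS=JS$ with $J=\Sigma_1\Sigma^{-1}$, where $\Sigma=\operatorname{Cov}(S)$ and $\Sigma_1=\operatorname{Cov}(S(X'),S(X))$. The matrix $\Sigma-\Sigma_1=\frac12\operatorname{Cov}(S(X)-S(X'))$ is positive definite, because the joint density is positive. So $J$ is diagonalizable with eigenvalues $\rho_i\in(0,1)$.

Parameterize the family near $f_0$ by its mean $m$, and put $G_g(m)=E_m\,g$. By Eq. 1, the transition from $X$ to $X'$ takes the member with mean $m$ to another member, whose mean is $Jm$. Thus a polynomial eigenfunction with $Rg=\lambda g$ satisfies
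$$G_g(Jm)=\lambda\,G_g(m).\tag{7}$$
In eigencoordinates of $J$, the Taylor series of $G_g$ contains only monomials $\prod m_i^{n_i}$ with $\prod\rho_i^{n_i}=\lambda$. There are finitely many of these. The polynomial eigenfunctions span all polynomials in $S$. This proves part 1 near $f_0$, and on all of $H$ by analyticity.

(2) For $k=1$, write $J=\rho$. Then $RS^2=\rho^2S^2+bS+c$ for constants $b,c$, and
$$g=S^2-\frac{b}{\rho-\rho^2}\,S-\frac{c}{1-\rho^2}$$
satisfies $Rg=\rho^2g$. By Eq. 7, $G_g$ is a multiple of $m^2$. So the variance function $V(m)$ has degree at most two. Morris (1982) proved that, up to affine maps, the natural exponential families with this property are the five listed and the generalized hyperbolic secant families. The latter have support $\mathbb R$. It remains to show that support $\mathbb R$ forces normality.

The conditional cumulants of $S(X')$ given $X$ are $c_j=\varphi^{(j)}(0)S+\psi^{(j)}(0)$. If $S$ is unbounded in both directions, then $c_2\ge0$ forces $\varphi''(0)=0$. The Cauchy–Schwarz inequality $c_3^2\le c_2(c_4+3c_2^2)$ then forces $\varphi'''(0)=0$.

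So $\varphi(\eta)=\rho\eta+O(\eta^4)$. The identity $m(\varphi(\eta))=\rho\,m(\eta)$ now gives $m''(0)=m'''(0)=0$. Since $m'=V(m)$, we get $V'(0)=V''(0)=0$. Hence $V$ is constant and $S$ is normal.

(3) By part 1, the probability $\pi_s(m)$ of each value $s$ is a polynomial in $m$. Factor these polynomials as
$$\pi_s(m)=\pi_s(0)\prod_ih_i(m)^{a_i(s)},$$
with distinct irreducible real polynomials $h_i$, each occurring for some $s$ and normalized by $h_i(0)=1$. The functions $\log h_i$ are linearly independent near $0$, and $\log(\pi_s(m)/\pi_s(0))$ is affine in $s$. Hence each $a_i$ extends to an affine function on $\mathbb R^k$, with $a_i(0)=E_0\,a_i(S)>0$.

Differentiating $\sum_s\pi_s=1$ gives
$$\sum_ia_i(m)\,\nabla h_i(m)/h_i(m)=0.$$
Clearing denominators shows that $h_i$ divides $a_i$, so $h_i=a_i/a_i(0)$. The same identity now says that $\sum_ia_i$ is a constant $N$. This form of $\pi_s$ is the one studied by Clarke and Cox (2020) under the name strict linear precision. They conjectured that it arises only for products of simplices. We finish the argument directly.

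Let $Z(t)=\sum_s\pi_s(0)\prod_it_i^{a_i(s)}$, which is homogeneous of degree $N$. For positive $t$, its terms divided by $Z(t)$ are the probabilities of a member of the family. The mean of this member satisfies $a_i(m)=t_i\,\partial_iZ/Z$. Substituting into the factorization gives
$$\prod_i\big(\partial_iZ/a_i(0)\big)^{a_i(s)}=Z^{N-1}\quad\text{for every }s.$$
So every $\partial_iZ$ divides a power of $Z$.

Write $Z=\prod_jZ_j^{n_j}$ with distinct irreducible factors, normalized by $Z_j(1,\ldots,1)=1$. Then $\partial_iZ$ is a constant times a product of these factors. A factor that involves $t_i$ occurs in it exactly $n_j-1$ times. Comparing degrees in $t_i$ gives $\sum_j\deg_{t_i}Z_j=1$. Thus each variable occurs in exactly one factor, and with degree one.

If $t_i$ occurs in $Z_j$, then $\partial_iZ_j$ divides a power of $Z$ and involves only the other variables of $Z_j$. It is therefore constant. By homogeneity $Z_j$ is a linear form, with coefficients $a_i(0)/n_j>0$. So $Z$, the generating function of $(a_i(S))_i$, is that of independent multinomial vectors. The affine map $a$ is injective, because $a(m)$ determines the $\pi_s(m)$ and hence $m=\sum_ss\,\pi_s(m)$.

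(4) For sufficiency it is enough to give a witness for $S$. One then draws $X$ and $X'$ independently given their statistics. The following pairs are classical; see Diaconis et al. (2008) for such chains and their polynomial eigenfunctions.

- *Normal:* a symmetric bivariate normal pair with correlation in $(0,1)$.
- *Poisson:* $(N_0+N_1,\ N_0+N_2)$ with independent, identically distributed Poisson terms.
- *Binomial and multinomial:* keep each underlying trial with probability $1/2$, and redraw it otherwise.
- *Gamma and negative binomial:* let $T$ be gamma and let $N$ given $T$ be Poisson with mean $T$. Take two conditionally independent copies of $T$ given $N$, or of $N$ given $T$.

In each case the joint density is positive and the conditional moment generating function has the form of Eq. 1. The cross-covariance is a positive multiple of the covariance. ∎

**Proof of Corollary 12.** In case 2, dependence is the same as informativeness. The only exponential families on two points are single densities and the full family. The prior has no component in these, so Theorem 10 applies.

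In case 1, let $f$ be the noise density. Its location family is regular. The derivative of $x\mapsto\log f(x-\theta)$ is meromorphic and has poles, all of which lie on the line $\operatorname{Re}x=\theta$. So the functions $\log f(\cdot-\theta)$ are linearly independent modulo constants. An exponential family thus contains only finitely many of the $p_\theta$, and an atomless prior has no component.

It remains to check informativeness. Given $A$, choose a set $T$ for which $x\mapsto A(T|x)$ is not almost everywhere constant. The function
$$\theta\mapsto\int f(x-\theta)A(T|x)\,dx$$
is real analytic, because $f$ extends holomorphically to a strip with an integrable bound. The Fourier transform of $f$ has no zeros, so by Wiener's theorem its translates span a dense subspace of $L^1$. The displayed function is therefore not constant, and its derivative has at most countably many zeros. Since $\theta$ is atomless and independent of $A$, it avoids them almost surely. ∎

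**Proof of Theorem 13.** $G$ satisfies IC by Proposition 3. There are finitely many DAGs, so fix one, $G'$, that factorizes $P$ and satisfies IC with positive probability. Condition on this event. The CPDs of $G$ are then loosely independent, and so are those of $G'$.

Let $\boldsymbol W$ be a nonempty set of nodes that is closed under taking parents in both graphs, starting with all nodes. Let $X$ be a node of $\boldsymbol W$ with no $G'$-child in $\boldsymbol W$. We claim that it has no $G$-child in $\boldsymbol W$ either.

Otherwise, let $\boldsymbol D$ be the set of its proper $G$-descendants in $\boldsymbol W$, and put $\boldsymbol N=\boldsymbol W\setminus(\boldsymbol D\cup\{X\})$. The first node $Y$ of $\boldsymbol D$ in a topological order of $G$ is a child of $X$, and its other parents lie in $\boldsymbol N$. Consider the two-variable density $P(X,\boldsymbol D\mid\boldsymbol n)$. We take jointly measurable versions, so that by Fubini's theorem the following statements hold for almost every $\boldsymbol n$.

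- $P(X\mid\boldsymbol n)$ is a row of the $G$-CPD of $X$, while $P(\boldsymbol D\mid X,\boldsymbol n)$ is a function of the $G$-CPDs of $\boldsymbol D$. So they are loosely independent.
- $P(\boldsymbol D\mid\boldsymbol n)$ is a function of the $G'$-CPDs of $\boldsymbol W\setminus\{X\}$, while $P(X\mid\boldsymbol D,\boldsymbol n)$ is a function of the $G'$-CPD of $X$. So they are loosely independent too.

By condition 2 and Fubini's theorem, for a set of $\boldsymbol n$ of positive measure, $Y$ is informative with positive probability. Then so is $\boldsymbol D$, which contains $Y$. Theorem 10 gives the prior of the row $P(X\mid\boldsymbol n)$ a component in a reversible family. This contradicts condition 1 and proves the claim.

Both CPDs of $X$ therefore equal $P(X\mid\boldsymbol W\setminus\{X\})$. By condition 2 this conditional depends on every $G$-parent of $X$, so each of these is also a $G'$-parent. Remove $X$ from $\boldsymbol W$ and repeat. ∎

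**Proof of Corollary 14.** If the two priors were not mutually singular, the true prior would be absolutely continuous with respect to the rival on an event of positive probability. By Proposition 3, $Y\to X$ would satisfy IC there. So the priors are singular.

By the strong law of large numbers, $P$ is almost surely a Borel function of the infinite sample. The two laws of the sample are therefore singular as well. The martingale theorem for likelihood ratios gives the claim. ∎
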